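\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{Instance-Optimal Statistical Guarantees for Distributionally Robust Optimization and Convex Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, at each individual data distribution, how accurately a distributionally robust optimization (DRO) problem with optimal transport (OT) or OT-regularized $f$-divergence neighborhoods can be solved from $n$ samples. The results come from a theorem on convex stochastic programs in $\ell$ variables. Give the samples independent exponential weights. Then, with probability $1-\delta$, the empirical minimizer and minimum \emph{exactly} solve the program for a distribution whose squared Hellinger distance from the truth is $O((\ell+\log(1/\delta))/n)$. The constant is universal, no Lipschitz, smoothness, curvature or compactness assumption is needed, and the statement is false without the weights. We deduce that the ordinary, unweighted empirical value satisfies a concentration inequality with the rate function of Le Cam's two-point lower bound. For DRO with losses convex in the parameter, this covers every cost, divergence, radius and label space. In particular, the empirical robust risk of a fixed model is instance-optimal up to universal constants.
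\end{abstract}

\section{Introduction}

In distributionally robust optimization (DRO), a model $\theta$ is judged by its largest expected loss over a neighborhood of the data distribution $P$. We consider the problem
\begin{align}\label{eq:DRO}
V(P)\coloneqq\inf_{\theta\in\Theta}R(\theta;P)\,,\qquad
R(\theta;P)\coloneqq\sup_{\nu:\,D_f^c(\nu\|P)\le r}E_\nu[\LL_\theta]\,,
\end{align}
where the neighborhood is defined by the OT-regularized $f$-divergence of \cite{BE},
\begin{align}
D_f^c(\nu\|P)\coloneqq\inf_{\eta}\{D_f(\eta\|P)+C(\eta,\nu)\}\,.
\end{align}
Here $C$ is an optimal transport (OT) cost. The adversary first reweights the data and then moves it, as in several adversarial training methods.

Birrell and Shen \cite{BS} proved concentration inequalities for the empirical value $V(P_n)$ and its minimizers. They assume bounded Lipschitz losses and relaxed norm-ball costs. When reweighting is present they also need finitely many labels, and they leave regression open. These hypotheses serve to control the dual problem, whose multipliers range over a non-compact set and whose integrand has a $1/\lambda$ singularity.

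Such bounds leave a basic question unanswered. \emph{At a given $P$, how accurate is the empirical DRO problem, and could another method do better?} We answer it using one structural property of the dual integrand, its joint convexity. Our contributions are as follows.
\begin{enumerate}
\item We show that sampling error in a convex stochastic program amounts to a small perturbation of $P$. After exponential reweighting of the samples, the empirical solution exactly solves the program for a distribution at squared Hellinger distance $O(\text{dimension}/n)$ from $P$; see Theorem \ref{thm:main}. The order of this distance and the exponent in its tail bound are both optimal.
\item We prove a concentration inequality for the unweighted empirical value of such a program. Its rate function also gives a lower bound for all estimators, up to a factor $2$ in the accuracy; see Theorem \ref{thm:value} and Proposition \ref{prop:lower}.
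\item We obtain the corresponding results for \eqref{eq:DRO}, for regression as well as classification; see Theorems \ref{thm:DROvalue} and \ref{thm:DROerm}. We also show that the guarantee for minimizers fails without the random weights, even when the minimizer is unique; see Proposition \ref{prop:fail}.
\end{enumerate}

\subsection{Comparison with Related Works}

Finite-sample bounds for DRO at a fixed radius are known for Wasserstein neighborhoods \cite{LR}, for $f$-divergence neighborhoods \cite{DN,Li,ARW}, and for their combination \cite{BS}. The matching lower bounds in \cite{DN,Li,ARW} concern worst cases over distributions. Our upper and lower bounds are compared at each $P$ separately. On the other hand, our results on minimizers require convexity in $\theta$, which \cite{LR,DN,ARW,BS} do not.

Finite-sample theories of sample average approximation and M-estimation typically assume Lipschitz continuity, moment bounds on gradients, or local curvature \cite{SDR,GJN,Sp,CLY}. Feldman \cite{Fe} showed that empirical risk minimization (ERM) can fail for bounded convex losses in two dimensions if no Lipschitz bound is imposed. The closest result we know that uses convexity alone is the scenario theorem of Calafiore, Campi and Garatti \cite{CC,CG}. It treats a deterministic objective with sampled convex constraints, and it rests on the solution being determined by a few samples. With a sampled objective, all samples affect the solution. Theorem \ref{thm:main} covers both situations and recovers the scenario bound up to constants.

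The Hellinger modulus of continuity governs minimax estimation of linear functionals \cite{DL,JN}. We use the local two-point benchmark of \cite{CL}, for a functional that is nonlinear and possibly discontinuous. Asymptotic local optimality in regular stochastic programs is studied in \cite{DR}.

Several ingredients are borrowed. Exponential weights are those of the Bayesian bootstrap \cite{Ru,NR}; large deviations of weighted empirical measures are studied in \cite{TW}. Computing the density of a randomly perturbed minimizer is the device behind objective perturbation in differential privacy \cite{CMS}. Our recursion in the sample size parallels the counting argument of the scenario theorem, and the easier of our two tail bounds for the value is Csisz\'ar's argument \cite{Cs}. The main new step is the leave-one-out inequality of Lemmas \ref{lem:weights} and \ref{lem:loo}.

\section{Background and Main Results}

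\subsection{Background}

Throughout, $\Z$ is a Polish space and $\mathcal P(\Z)$ is its set of Borel probability measures. The cost $c:\Z\times\Z\to[0,\infty]$ is lower semicontinuous (LSC) and vanishes on the diagonal, and $C$ is the associated OT cost. The function $f:[0,\infty)\to[0,\infty]$ is convex, LSC and finite near $1$, with $f(1)=0$. Nonnegativity is only a normalization, since adding a multiple of $w-1$ to $f(w)$ does not change $D_f$. We also allow $f=\infty1_{w\ne1}$, which gives pure OT-DRO.

We use the following duality theorem \cite{BM,BE}, in the form given in \cite[Propositions 2.1 and 2.3]{BS}.

\begin{proposition}\label{prop:dual}
Let $r>0$, $Q\in\mathcal P(\Z)$, and let $\LL_\theta:\Z\to\R$ be measurable and bounded below. Put $\LL^c_{\theta,\lambda}(z)\coloneqq\sup_{\tilde z}\{\LL_\theta(\tilde z)-\lambda c(z,\tilde z)\}$. Then
\begin{align}\label{eq:dual}
R(\theta;Q)=\inf_{\lambda>0,\,\rho\in\R}\left\{\lambda r+\rho+\lambda E_Q\big[f^*((\LL^c_{\theta,\lambda}-\rho)/\lambda)\big]\right\},
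\end{align}
where $f^*$ is the Legendre transform of $f$ and $f^*(\infty)\coloneqq\infty$.
\end{proposition}

The Hellinger affinity, the Hellinger distance and the R\'enyi divergence of order $1/2$ are given by
\begin{align}
A(P,Q)\coloneqq\int\sqrt{dP\,dQ}\,,\qquad H^2\coloneqq2-2A\,,\qquad D_{1/2}\coloneqq-2\log A\,.
\end{align}
They satisfy $\mathrm{TV}(P,Q)^2\le H^2(P,Q)\le D_{1/2}(P,Q)\le\mathrm{KL}(Q\|P)$.

We also need three classical facts.
\begin{itemize}
\item[(F1)] Marginals and linear images of log-concave measures are log-concave \cite{Pr}.
\item[(F2)] If the law of $Y\in\R^d$ is proportional to $e^{-|y|^2/2}$ times a log-concave measure, then $\Cov(Y)\preceq I_d$ \cite{BL}.
\item[(F3)] A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume \cite{Gr}.
\end{itemize}

Let $z_1,z_2,\dots$ be i.i.d.\ with law $P$, and let $\gamma_1,\gamma_2,\dots$ be i.i.d.\ standard exponential variables, independent of the data. The empirical and weighted empirical measures are
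\begin{align}
P_n\coloneqq\frac1n\sum_{i=1}^n\delta_{z_i}\,,\qquad
P_n^\gamma\coloneqq\frac{\sum_{i=1}^n\gamma_i\delta_{z_i}}{\sum_{i=1}^n\gamma_i}\,.
\end{align}
Our tail bounds are expressed through
\begin{align}
\Gamma_{n,d}(x)\coloneqq\min_{m\in\mathbb N:\ 2d\le m<n}\ (en/m)^{4d}\,e^{-(n-m)x}\,,\qquad n>2d\,.
\end{align}
The choice $m=2d$ shows that $\Gamma_{n,d}(x)=e^{-nx+O(\log n)}$ for fixed $d$ and $x$. The choice $m=\lfloor n/2\rfloor$ gives
\begin{align}\label{eq:Gamma}
\Gamma_{n,d}(x)\le\exp(8d-nx/2)\qquad\text{for }n\ge4d\,.
\end{align}

\subsection{Summary of the Main Results}

Suppose the loss is convex in $\theta\in\R^k$, and put $d=k+3$. The case $k=0$ is the evaluation of one arbitrary loss, such as that of a trained network. Define
\begin{align}\label{eq:rate}
I(\epsilon)\coloneqq\inf\{D_{1/2}(P,Q):\ Q\in\mathcal P(\Z),\ |V(Q)-V(P)|>\epsilon\}\,.
\end{align}
Theorem \ref{thm:DROvalue} states that
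\begin{align}
P^n\big(|V(P_n)-V(P)|>\epsilon\big)&\le4\,\Gamma_{n,d}(I(\epsilon))\,,\label{eq:upper}\\
\sup_{Q}\ \inf_{\widehat V}\ \max_{S\in\{P,Q\}}S^n\big(|\widehat V-V(S)|>\epsilon\big)&\ge\tfrac14e^{-nI(2\epsilon)}\,.\label{eq:lower}
\end{align}
In \eqref{eq:lower} the estimator $\widehat V$ may be designed with knowledge of both $P$ and $Q$. The constants in the two bounds do not depend on $P$, the loss, $f$, $c$ or $r$.

Theorem \ref{thm:DROerm} concerns the model $\hat\theta$ obtained by solving the DRO problem once, centered at $P_n^\gamma$. With probability at least $1-\delta$, there is a distribution $Q$ with
\begin{align}
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}R(\theta;Q)\,,\qquad
H^2(P,Q)\le\frac{16d+2\log(1/\delta)}{n}\,.
\end{align}
Any deterministic stability estimate for \eqref{eq:DRO} therefore becomes a statistical guarantee. Section \ref{sec:DROexamples} gives three examples.

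\section{Concentration Inequalities for Convex Stochastic Programs}\label{sec:convex}

In this section $g:\R^\ell\times\Z\to(-\infty,\infty]$ is a general integrand and $d\coloneqq\ell+1$. Infinite values encode constraints, which may depend on $z$.

\begin{assumption}\label{as:g}
Assume the following.
\begin{enumerate}
\item For each $z$, the function $g(\cdot,z)$ is convex, LSC and not identically $\infty$.
\item For each $u$, we have $\inf_zg(u,z)>-\infty$.
\item $g$ is a normal integrand for the universal $\sigma$-field of $\Z$.
\end{enumerate}
\end{assumption}

The last item is the usual measurability convention, and it holds if $g$ is jointly Borel. It makes the optimal values and least-norm minimizers below measurable \cite[Chapter 14]{RW}. We work with Borel versions of these random variables.

Write
\begin{align}
F_Q(u)\coloneqq E_Q[g(u,\cdot)]\,,\qquad V(Q)\coloneqq\inf_uF_Q(u)\,.
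\end{align}
We say that $t=(u,v)\in\R^d$ \emph{solves} $Q$ if $F_Q(u)=V(Q)=v$. Let $T_n$ be the pair consisting of the least-norm minimizer and the minimum of $F_{P_n^\gamma}$. If there is no minimizer with finite value, set $T_n\coloneqq\dagger$. We regard $\dagger$ as the point at infinity of $\R^d$.

We begin with an inequality about the weights alone. For $\gamma=(\gamma_1,\dots,\gamma_n)$, let $\gamma^{(i)}$ denote $\gamma$ with its $i$th coordinate set to zero.

\begin{lemma}\label{lem:weights}
Let $\Xi\in\R^{d\times n}$, and let $J$ be a polynomial in $n$ variables with nonnegative coefficients and degree at most $d$. Then $K(\gamma)\coloneqq e^{-|\Xi\gamma|^2/2}J(\gamma)$ satisfies
\begin{align}\label{eq:weights}
\sum_{i=1}^n\sqrt{E[\gamma_iK(\gamma)]\;E[K(\gamma^{(i)})]}\ \ge\ (n-2d)\,E[K(\gamma)]\,.
\end{align}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the left side is superadditive in $K$. Both sides are positively homogeneous, so it suffices to treat a monomial $J$. Put
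\begin{align*}
s_i\coloneqq\frac{E[\gamma_iK(\gamma)]\;E[K(\gamma^{(i)})]}{E[K(\gamma)]^2}\,.
\end{align*}

First let $J=1$. We claim that, for any number of coordinates,
\begin{align}\label{eq:leverage}
0\le s_i\le1\quad\text{for all }i\,,\qquad\sum_i(1-s_i)\le d\,.
\end{align}
Let $\langle\cdot\rangle$ denote expectation under the probability density on $[0,\infty)^n$ proportional to $e^{-W}$, where $W(x)=\sum_ix_i+|\Xi x|^2/2$. Let $h_i$ be its $i$th marginal density, which is continuous on $[0,\infty)$. Then $s_i=\langle x_i\rangle h_i(0)$.

By (F1), $h_i$ is log-concave, so $h_i(0)h_i(y+y')\le h_i(y)h_i(y')$. Integrating over $y,y'\ge0$ gives $s_i\le1$.

Integration by parts in $x_i$ gives $\langle\partial_iW\rangle=h_i(0)$ and $\langle x_i\partial_iW\rangle=1$. Hence
\begin{align*}
\sum_i(1-s_i)=\sum_i\Cov(x_i,\partial_iW)=\sum_i\Cov\big(x_i,(\Xi^\top\Xi x)_i\big)=\operatorname{tr}\Cov(\Xi x)\,.
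\end{align*}
The law of $\Xi x$ is proportional to $e^{-|y|^2/2}$ times a linear image of the product exponential measure. By (F1) and (F2), the trace is at most $d$. This proves \eqref{eq:leverage}.

Now let $J=\prod_j\gamma_j^{k_j}$ with $\sum_jk_j\le d$. The function $y^{k_j}e^{-y}/k_j!$ is the density of a sum of $k_j+1$ independent standard exponentials. Replace coordinate $j$ by $k_j+1$ coordinates, and repeat column $j$ of $\Xi$ accordingly. The enlarged system has $J=1$, and $s_i$ is unchanged for each $i$ with $k_i=0$. There are at least $n-d$ such indices. Applying \eqref{eq:leverage} to the enlarged system gives
\begin{align*}
\sum_{i=1}^n\sqrt{s_i}\ \ge\sum_{i:\,k_i=0}s_i\ \ge\ (n-d)-d\,.&\qedhere
\end{align*}
\end{proof}

The next lemma compares, for a fixed sample, two operations on an observation: size-biasing its weight and deleting it.

\begin{lemma}\label{lem:loo}
Let $n\ge2$, and let $g_1,\dots,g_n$ be proper LSC convex functions on $\R^\ell$. For $\gamma\in[0,\infty)^n\setminus\{0\}$, let $T(\gamma)\in\R^d\cup\{\dagger\}$ consist of the least-norm minimizer and the minimum of $\sum_i\gamma_ig_i/\sum_i\gamma_i$, where terms of weight zero are omitted. Let $\chi\ge0$ be a bounded Borel function on $\R^d$, and let $a_1,\dots,a_n$ be Borel functions bounded between two positive constants. Then
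\begin{align}\label{eq:loo}
\sum_{i=1}^nE\Big[\gamma_i\,(\chi a_i)(T(\gamma))+(\chi/a_i)(T(\gamma^{(i)}))\Big]\ \ge\ 2(n-2d)\,E\big[\chi(T(\gamma))\big]\,,
\end{align}
where $\chi$, $\chi a_i$ and $\chi/a_i$ are set to zero at $\dagger$.
\end{lemma}

\begin{proof}
Both sides are integrals against finitely many finite measures on $\R^d$. By bounded almost-everywhere approximation, we may assume that the $a_i$ are continuous and that $\chi$ is continuous with compact support. Inequality \eqref{eq:loo} is then preserved when $T(\gamma)$ and the $T(\gamma^{(i)})$ converge almost surely in $\R^d\cup\{\dagger\}$.

\emph{Step 1: regular functions.} Suppose each $g_i$ is finite and strongly convex, with Lipschitz gradient. For $t=(u,v)$, let $\Xi(t)$ be the $d\times n$ matrix with columns $(\nabla g_i(u),\,v-g_i(u))$. For each $\gamma\neq0$, the map
\begin{align*}
\Psi_\gamma(t)\coloneqq\Xi(t)\gamma
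\end{align*}
is a locally bi-Lipschitz bijection of $\R^d$, and $T(\gamma)=\Psi_\gamma^{-1}(0)$. For almost every $u$, all the Hessians $\nabla^2g_i(u)$ exist. There the derivative of $\Psi_\gamma$ is block triangular, with determinant
\begin{align*}
J_t(\gamma)=\Big(\sum_i\gamma_i\Big)\det\Big(\sum_i\gamma_i\nabla^2g_i(u)\Big)\,.
\end{align*}
Write each Hessian as a sum of positive semidefinite matrices of rank one. The Cauchy--Binet formula then shows that $J_t$ is a polynomial of degree $d$ with nonnegative coefficients.

Let $\zeta$ be an independent standard Gaussian vector in $\R^d$, and put $T^\sigma(\gamma)\coloneqq\Psi_\gamma^{-1}(\sigma\zeta)$ for $\sigma>0$. Given $\gamma$, the density of $T^\sigma(\gamma)$ at $t$ is
\begin{align*}
K_t(\gamma)=(2\pi\sigma^2)^{-d/2}\,e^{-|\Xi(t)\gamma|^2/(2\sigma^2)}J_t(\gamma)\,.
\end{align*}
With $T^\sigma$ in place of $T$, the left side of \eqref{eq:loo} therefore equals
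\begin{align*}
\int\chi(t)\sum_{i=1}^n\Big(a_i(t)E[\gamma_iK_t(\gamma)]+a_i(t)^{-1}E[K_t(\gamma^{(i)})]\Big)dt\,.
\end{align*}
By the arithmetic--geometric mean inequality and Lemma \ref{lem:weights}, this is at least
\begin{align*}
2(n-2d)\int\chi(t)E[K_t(\gamma)]\,dt=2(n-2d)\,E[\chi(T^\sigma(\gamma))]\,.
\end{align*}
Letting $\sigma\to0$ proves \eqref{eq:loo} in this case.

\emph{Step 2: removing smoothness.} Fix $\eta>0$. Let $g_i^\tau(u)\coloneqq\inf_{u'}\{g_i(u')+|u-u'|^2/(2\tau)\}$ be the Moreau envelope. It is convex with Lipschitz gradient, and it increases to $g_i$ as $\tau\downarrow0$. Step 1 applies to the functions $g_i^\tau+\eta|\cdot|^2$.

Fix nonzero weights. Let $G_\tau$ be the weighted average of these functions, with minimizer $u_\tau$ and minimum $v_\tau$, and let $G$ be the increasing limit of $G_\tau$. If $v_\tau\to\infty$, then $G\equiv\infty$ and $(u_\tau,v_\tau)\to\dagger$.

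Otherwise $v_\tau$ increases to a finite limit $v\le\inf G$. For $\tau\le\tau_0$ we have $G_{\tau_0}(u_\tau)\le v$. Since $G_{\tau_0}$ is coercive, $u_\tau$ is bounded. Every limit point $u$ satisfies $G_{\tau_0}(u)\le v$ for all $\tau_0$, so $G(u)\le v$. Thus $(u_\tau,v_\tau)$ converges to the unique minimizer and the minimum of $G$. It follows that \eqref{eq:loo} holds for the functions $g_i+\eta|\cdot|^2$.

\emph{Step 3: removing strong convexity.} Let $F$ be the weighted average of the $g_i$. If $F\equiv\infty$, the output is $\dagger$ for every $\eta$. Otherwise let $u_\eta$ minimize $F+\eta|\cdot|^2$. As $\eta\downarrow0$, the minimum tends to $\inf F$, and by lower semicontinuity each limit point of $u_\eta$ minimizes $F$.

If $F$ has no minimizer, it follows that $|u_\eta|\to\infty$. If $F$ has least-norm minimizer $u_0$, then $|u_\eta|\le|u_0|$, and so $u_\eta\to u_0$. In every case the outputs converge to that of $F$.
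\end{proof}

We can now prove the central result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:g}, let $P\in\mathcal P(\Z)$, $n>2d$ and $x>0$. Outside an event of probability at most $\Gamma_{n,d}(x)$, either $T_n=\dagger$ or $T_n$ solves some $Q\in\mathcal P(\Z)$ with $D_{1/2}(P,Q)<x$.

In particular, for all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, either $T_n=\dagger$ or $T_n$ solves some $Q$ with
\begin{align}\label{eq:backward}
H^2(P,Q)\le\frac{16d+2\log(1/\delta)}{n}\,.
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the candidate distributions.} For $j\le n$, let $\pi_j$ be the law of $T_j$ restricted to $\R^d$. Take a regular conditional law of the data and weights given $T_j=t$, and define
\begin{align*}
Q_{j,t}\coloneqq E[P_j^\gamma\mid T_j=t]\in\mathcal P(\Z)\,.
\end{align*}
There is a Borel set $G_j\subset\R^d$ of full $\pi_j$-measure such that, for $t\in G_j$, this conditional law is concentrated on $\{T_j=t\}$. Let $t=(u,v)\in G_j$. Tonelli's theorem and part 2 of Assumption \ref{as:g} give
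\begin{align*}
F_{Q_{j,t}}(u')=E[F_{P_j^\gamma}(u')\mid T_j=t]\ge v\qquad\text{for every }u',
\end{align*}
with equality at $u'=u$. Hence $t$ solves $Q_{j,t}$. It suffices to bound $\pi_n(B)$ for the Borel set
\begin{align*}
B\coloneqq\R^d\setminus\bigcup_{j\le n}\{t\in G_j:\ D_{1/2}(P,Q_{j,t})<x\}\,.
\end{align*}

\emph{Step 2: a recursion in the sample size.} We claim that
\begin{align}\label{eq:recursion}
\pi_j(B)\le e^{-x}(1-2d/j)^{-2}\,\pi_{j-1}(B)\,,\qquad2d<j\le n\,.
\end{align}
Fix $j$. Let $p_t$ and $q_t$ be the densities of $P$ and $Q_{j,t}$ with respect to $M_t\coloneqq(P+Q_{j,t})/2$. Since $\Z$ is Polish, they can be chosen jointly Borel in $(t,z)$, with values in $[0,2]$. For $s,\kappa>0$ put
\begin{align*}
a(t,z)\coloneqq s\sqrt{\frac{p_t(z)+\kappa}{q_t(z)+\kappa}}\,,\qquad
A_\kappa(t)\coloneqq\int\sqrt{(p_t+\kappa)(q_t+\kappa)}\,dM_t\,.
\end{align*}
Then $E_{Q_{j,t}}[a(t,\cdot)]\le sA_\kappa(t)$ and $E_P[1/a(t,\cdot)]\le A_\kappa(t)/s$.

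Apply Lemma \ref{lem:loo} to the $j$ functions $g(\cdot,z_i)$, with $\chi=1_{B\cap G_j}$ and $a_i=a(\cdot,z_i)$, and average over the data. The total weight $\sum_{i\le j}\gamma_i$ has mean $j$ and is independent of the data and the normalized weights, which determine $T_j$. Therefore
\begin{align*}
\sum_{i\le j}E[\gamma_i\chi(T_j)a(T_j,z_i)]=j\int\chi(t)\,E_{Q_{j,t}}[a(t,\cdot)]\,\pi_j(dt)\,.
\end{align*}
The output obtained after deleting $z_i$ has the law of $T_{j-1}$ and is independent of $z_i$. So the deletion terms sum to
\begin{align*}
j\int\chi(t)\,E_P[1/a(t,\cdot)]\,\pi_{j-1}(dt)\,.
\end{align*}
For every $t\in B\cap G_j$, we have $A_\kappa(t)\downarrow A(P,Q_{j,t})\le e^{-x/2}$ as $\kappa\downarrow0$. Dominated convergence now gives
\begin{align*}
2(1-2d/j)\,\pi_j(B)\le e^{-x/2}\big(s\,\pi_j(B)+s^{-1}\pi_{j-1}(B)\big)\,.
\end{align*}
The choice $s=e^{x/2}(1-2d/j)$ proves \eqref{eq:recursion}.

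\emph{Step 3: iteration.} For $2d\le m<n$, the bound $\pi_m(B)\le1$ yields
\begin{align*}
\pi_n(B)\le e^{-(n-m)x}\prod_{j=m+1}^n\Big(\frac{j}{j-2d}\Big)^2
=e^{-(n-m)x}\,\frac{\binom n{2d}^2}{\binom m{2d}^2}
\le e^{-(n-m)x}(en/m)^{4d}\,.
\end{align*}
This is the first assertion. For $n\ge4d$, \eqref{eq:backward} follows from \eqref{eq:Gamma} and $H^2\le D_{1/2}$. For $n<4d$, the right side of \eqref{eq:backward} exceeds $2$, and we may take $Q=P_n^\gamma$.
\end{proof}

\subsection{The Unweighted Empirical Value}

For the optimal value, the random weights are needed only in the proof.

\begin{theorem}\label{thm:value}
Under Assumption \ref{as:g}, let $n>2d$ and $v\in\R$, and put
\begin{align*}
x_-\coloneqq\inf\{D_{1/2}(P,Q):V(Q)<v\}\,,\qquad x_+\coloneqq\inf\{D_{1/2}(P,Q):V(Q)>v\}\,.
\end{align*}
Then
\begin{align}\label{eq:onesided}
P^n(V(P_n)<v)\le e\,\Gamma_{n,d}(x_-)\,,\qquad P^n(V(P_n)>v)\le e^{-nx_+}\,.
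\end{align}
If $V(P)$ is finite and $I$ is defined by \eqref{eq:rate}, then \eqref{eq:upper} holds for all $\epsilon\ge0$.
\end{theorem}

\begin{proof}
For the lower tail we may assume $x_->0$. Let $V_\eta\ge V$ be the value function of the integrand $g+\eta|u|^2$. Fix a sample with $V_\eta(P_n)<v$, and choose $u_0$ with $F_{P_n}(u_0)+\eta|u_0|^2<v$. All the numbers $g(u_0,z_i)$ are then finite.

The normalized weights are uniform on the simplex, whose centroid is $(1/n,\dots,1/n)$. By (F3), we have $F_{P_n^\gamma}(u_0)\le F_{P_n}(u_0)$ with conditional probability at least $1/e$. In that case the regularized weighted objective is proper, LSC and strongly convex. It therefore attains its minimum, and this minimum is less than $v$.

Any $Q$ solved by this output in the regularized program has $V(Q)\le V_\eta(Q)<v$, and hence $D_{1/2}(P,Q)\ge x_-$. Theorem \ref{thm:main}, applied to $g+\eta|u|^2$ with $x\uparrow x_-$, gives
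\begin{align*}
e^{-1}P^n(V_\eta(P_n)<v)\le\Gamma_{n,d}(x_-)\,.
\end{align*}
As $\eta\downarrow0$, these events increase to $\{V(P_n)<v\}$.

For the upper tail, suppose $\mathcal E\coloneqq\{V(P_n)>v\}$ has positive probability, and let $Q\coloneqq E[P_n\mid\mathcal E]$. By Tonelli's theorem, $V(Q)\ge E[V(P_n)\mid\mathcal E]>v$. Every marginal of $P^n(\cdot\mid\mathcal E)$ equals $Q$. Superadditivity of relative entropy with respect to a product measure gives
\begin{align*}
-\log P^n(\mathcal E)=\mathrm{KL}\big(P^n(\cdot\mid\mathcal E)\,\|\,P^n\big)\ge n\,\mathrm{KL}(Q\|P)\ge nx_+\,.
\end{align*}

Finally, apply \eqref{eq:onesided} at $v=V(P)-\epsilon$ and $v=V(P)+\epsilon$ respectively, and use $e^{-nx}\le\Gamma_{n,d}(x)$ and $e+1<4$.
\end{proof}

The converse is Le Cam's two-point argument, which we include for completeness. We allow infinite distances, so that it applies to extended-real values.

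\begin{proposition}\label{prop:lower}
Let $\Phi$ map $\mathcal P(\Z)$ into a metric space, and put
\begin{align*}
I_\Phi(\epsilon)\coloneqq\inf\{D_{1/2}(P,Q):\dist(\Phi(Q),\Phi(P))>\epsilon\}\,.
\end{align*}
Then, with the infimum taken over all possibly randomized estimators,
\begin{align}
\sup_Q\ \inf_{\widehat\Phi}\ \max_{S\in\{P,Q\}}S^n\big(\dist(\widehat\Phi,\Phi(S))>\epsilon\big)\ge\tfrac14e^{-nI_\Phi(2\epsilon)}\,.
\end{align}
\end{proposition}

\begin{proof}
If $\dist(\Phi(Q),\Phi(P))>2\epsilon$, no output is $\epsilon$-accurate for both distributions. The two error probabilities thus sum to at least $\int\min(dP^n,dQ^n)$. By the Cauchy--Schwarz inequality, this is at least $\frac12A(P^n,Q^n)^2=\frac12e^{-nD_{1/2}(P,Q)}$.
\end{proof}

\subsection{Examples}

The first three examples show in what sense the bounds are sharp. The fourth relates them to the scenario theorem.

\begin{enumerate}
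\item \emph{The exponent cannot be improved.} Let $P$ be uniform on $\Z=[0,1]$, and let $g(u,z)=u+\infty1_{u<z}$. Then $V(Q)$ is the right endpoint of the support of $Q$, and $I(\epsilon)=-\log(1-\epsilon)$ for $\epsilon\in(0,1)$. With or without weights, the empirical minimizer and value are $\max_iz_i$. Their error exceeds $\epsilon$ with probability exactly $e^{-nI(\epsilon)}$.

\item \emph{No procedure improves the order $d/n$ in \eqref{eq:backward}.} Let $\Z=\{1,\dots,\ell\}$ with $\ell\ge2$, and let $g(u,z)=|u-e_z|^2$. The minimizer for $Q$ is the probability vector of $Q$. A guarantee of the form \eqref{eq:backward} is then a guarantee for estimating $P$ in Hellinger distance. For $n\ge\ell$, the minimax error is of order $\sqrt{\ell/n}$ already in total variation \cite{HJW}.

\item \emph{The prefactor in \eqref{eq:upper} must be exponential in $d$.} Let $\Z=\{0,1,\dots,\ell\}$, restrict $u$ to $[0,1]^\ell$, and put $g(u,z)=\ell^{-1}\sum_ju_j+\infty1_{z\ge1,\,u_z<1}$. Then $V(Q)$ is the fraction of $\{1,\dots,\ell\}$ charged by $Q$. For $n\ge\ell$, let $P$ give mass $1/(4n)$ to each nonzero point. Then $V(P)=1$ and $E[V(P_n)]\le1/4$, so the error exceeds $1/2$ with probability at least $1/2$. However, any $Q$ with $V(Q)<1/2$ vanishes on a set of $P$-mass at least $\ell/(8n)$. Thus $nI(1/2)\ge\ell/8$.

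\item \emph{Scenario programs.} Let $g(u,z)=\langle b,u\rangle+\infty1_{u\notin K_z}$, with $K_z$ nonempty, closed and convex. The weights have no effect here. If $(u,v)$ solves $Q$, then $Q(u\notin K_z)=0$, and so $P(u\notin K_z)\le1-A(P,Q)^2\le H^2(P,Q)$. Thus \eqref{eq:backward} bounds the violation probability by $O((\ell+\log(1/\delta))/n)$, the order found in \cite{CG}.
\end{enumerate}

\section{Concentration Inequalities for DRO with OT and OT-Regularized $f$-Divergences}

We now return to \eqref{eq:DRO}. For $u=(\theta,\lambda,\rho)\in\Theta\times[0,\infty)\times\R$, define
\begin{align}\label{eq:g}
g(u,z)\coloneqq\lambda r+\rho+\sup_{\substack{w:\,f(w)<\infty\\ \tilde z:\,c(z,\tilde z)<\infty}}\Big\{w\big(\LL_\theta(\tilde z)-\rho-\lambda c(z,\tilde z)\big)-\lambda f(w)\Big\}\,,
\end{align}
and set $g(u,z)\coloneqq\infty$ for all other $u\in\R^{k+2}$.

\begin{assumption}\label{as:DRO}
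Assume the following.
\begin{enumerate}
\item $r>0$, and $\Theta\subset\R^k$ is nonempty, closed and convex, with $k\ge0$.
\item Each $\LL_\theta:\Z\to\R$ is measurable and bounded below, and $\theta\mapsto\LL_\theta(z)$ is convex and LSC for each $z$.
\item For each $z$, there are $\theta$ and $\lambda>0$ with $\LL^c_{\theta,\lambda}(z)<\infty$. This is automatic for bounded losses.
\item The integrand \eqref{eq:g} satisfies the measurability convention of Assumption \ref{as:g}.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:reduction}
Under Assumption \ref{as:DRO}, the integrand \eqref{eq:g} satisfies Assumption \ref{as:g} with $\ell=k+2$. Moreover,
\begin{align}\label{eq:reduction}
R(\theta;Q)=\inf_{\lambda\ge0,\,\rho\in\R}F_Q(\theta,\lambda,\rho)
\end{align}
for all $\theta\in\Theta$ and $Q\in\mathcal P(\Z)$. If $Q$ has finite support, the infimum is attained.
\end{lemma}

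\begin{proof}
Since $w\ge0$, the function $g(\cdot,z)$ is a supremum of LSC convex functions on a closed convex set. Taking $w=1$ and $\tilde z=z$ gives $g\ge\lambda r+\LL_\theta(z)$, which is bounded below in $z$. For $\theta,\lambda$ as in part 3, the value of $g$ at $\rho=\LL^c_{\theta,\lambda}(z)$ is finite.

For $\lambda>0$, $g$ is the integrand in \eqref{eq:dual}. Since $f,c\ge0$, we have $g(\theta,\lambda,\rho,z)\le g(\theta,0,\rho,z)+\lambda r$. Admitting $\lambda=0$ therefore does not change the infimum, and \eqref{eq:reduction} follows.

If $f$ is finite near $1$, choose $\kappa\in(0,1)$ with $f(1\pm\kappa)\le r/2$. Taking $w=1\pm\kappa$ and $\tilde z=z$ gives $g\ge\lambda r/2+\kappa|\rho|-2|\LL_\theta(z)|$. So $F_Q(\theta,\cdot,\cdot)$ is LSC and coercive for finitely supported $Q$. In the pure OT case, $g$ does not depend on $\rho$ and is coercive in $\lambda$.
\end{proof}

For the rest of this section, put
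\begin{align}
d\coloneqq k+3\,,\qquad h^2\coloneqq\frac{16d+2\log(4/\delta)}{n}\,.
\end{align}

\begin{theorem}\label{thm:DROvalue}
Under Assumption \ref{as:DRO}, suppose $V(P)$ is finite. Then \eqref{eq:upper} and \eqref{eq:lower} hold for all $n>2d$ and $\epsilon\ge0$. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}\label{eq:modulus}
|V(P_n)-V(P)|\le\omega(h)\coloneqq\sup\{|V(Q)-V(P)|:\ H(P,Q)\le h\}\,.
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduction}, the DRO value is the value function of $g$. Apply Theorem \ref{thm:value} and Proposition \ref{prop:lower}. For $n\ge4d$ and $\omega(h)<\infty$, \eqref{eq:modulus} follows from \eqref{eq:Gamma} and $I(\omega(h))\ge h^2$. For $n<4d$, we have $H(P,P_n)\le h$.
\end{proof}

\begin{remark}[Instance optimality]
Let $\delta\le1/8$. Suppose that for every $Q$ some estimator using $n_0$ samples is $\epsilon$-accurate, with probability $1-\delta$, at both $P$ and $Q$. Then \eqref{eq:lower} gives $I(2\epsilon)\ge\log(1/(4\delta))/n_0$. By \eqref{eq:upper} and \eqref{eq:Gamma}, $V(P_n)$ is $2\epsilon$-accurate at $P$ with probability $1-\delta$ once $n\ge(24d+10)n_0$. For the robust risk of a single loss, the factor is $82$, whatever $f$, $c$, $r$ and $P$ may be.
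\end{remark}

\begin{remark}[Nonconvex models]
The case $k=0$ also applies to nonconvex loss classes. Take an $\eta$-cover $\LL_{\theta_1},\dots,\LL_{\theta_N}$ in the supremum norm, and let $\omega_j$ be the modulus \eqref{eq:modulus} of $R(\theta_j;\cdot)$. A union bound shows that, with probability at least $1-\delta$,
\begin{align*}
\sup_\theta|R(\theta;P_n)-R(\theta;P)|\le2\eta+\max_{j\le N}\omega_j\Big(\sqrt{(48+2\log(4N/\delta))/n}\Big)\,.
\end{align*}
\end{remark}

\subsection{DRO with Random Weights: ERM Bound}

Suppose that $R(\cdot\,;P_n^\gamma)$ almost surely attains a finite minimum. By Lemma \ref{lem:reduction}, so does $F_{P_n^\gamma}$. Let $(\hat\theta,\hat\lambda,\hat\rho)$ be the least-norm minimizer of the latter. Then $\hat\theta$ solves the DRO problem centered at $P_n^\gamma$. If that problem has a unique solution, the tie-breaking rule plays no role.

\begin{theorem}\label{thm:DROerm}
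Under Assumption \ref{as:DRO} and the attainment condition above, the following hold.
\begin{enumerate}
\item With probability at least $1-\delta$, there is a $Q$ satisfying \eqref{eq:backward} such that
\begin{align}
R(\hat\theta;Q)=V(Q)=V(P_n^\gamma)\,.
\end{align}
\item If $|R(\theta;Q)-R(\theta;P)|\le\Omega$ whenever $\theta\in\Theta$ and $H(P,Q)\le h$, then $R(\hat\theta;P)\le V(P)+2\Omega$ with probability at least $1-\delta$.
\item Suppose $R(\cdot\,;Q)$ has a unique minimizer $\Phi(Q)$ for every $Q$. Then, for any norm on $\R^k$, $n>2d$ and $\epsilon\ge0$,
\begin{align}
\Pr\big(\|\hat\theta-\Phi(P)\|>\epsilon\big)\le\Gamma_{n,d}(I_\Phi(\epsilon))\,.
\end{align}
Thus $\hat\theta$ matches the lower bound of Proposition \ref{prop:lower} in the same sense as $V(P_n)$ does.
\end{enumerate}
\end{theorem}

\begin{proof}
If $T_n$ solves $Q$, then \eqref{eq:reduction} gives $V(Q)\le R(\hat\theta;Q)\le F_Q(\hat\theta,\hat\lambda,\hat\rho)=V(Q)$, and this value equals $V(P_n^\gamma)$. Part 1 now follows from Theorem \ref{thm:main}. On the same event, $R(\hat\theta;P)\le V(Q)+\Omega\le V(P)+2\Omega$, which proves part 2.

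For part 3, every $Q$ solved by $T_n$ has $\Phi(Q)=\hat\theta$. If $\|\hat\theta-\Phi(P)\|>\epsilon$, every such $Q$ therefore has $D_{1/2}(P,Q)\ge I_\Phi(\epsilon)$. Apply the first assertion of Theorem \ref{thm:main}.
\end{proof}

The weights cannot be dropped from this theorem. The next example adapts Feldman's construction \cite{Fe}, with a linear term that makes the bad minimizer unique.

\begin{proposition}\label{prop:fail}
For every $n$, there is a problem satisfying Assumption \ref{as:DRO}, with $k=2$ and $0\le\LL_\theta\le3/2$, for which the following holds on every sample. The function $R(\cdot\,;P_n)$ has a unique minimizer $\theta_n$, the excess risk $R(\theta_n;P)-V(P)$ is at least $1/2$, and $\theta_n$ is optimal for no $Q$ with $\mathrm{TV}(P,Q)<1/2$.
\end{proposition}

\begin{proof}
Let $P$ be uniform on $\Z=\{1,\dots,4n\}$, and let $\Theta$ be the unit disc. Use pure OT with $c=\infty$ off the diagonal, so that $R(\theta;Q)=E_Q[\LL_\theta]$.

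Put $\xi_z=(1,(n+1)^{-z})$. For a multiset $S$ of $n$ points, let $\theta_S$ be the unit vector in the direction of $\sum_{z\in S}\xi_z$. These vectors are distinct, by uniqueness of finite expansions in base $n+1$. Let $\eta\coloneqq\min_{S\ne S'}(1-\langle\theta_S,\theta_{S'}\rangle)\in(0,1]$, and define
\begin{align*}
\LL_\theta(z)\coloneqq\max_{S\not\ni z}\Big(1-\frac{1-\langle\theta_S,\theta\rangle}{\eta}\Big)_++\frac{2-\langle\xi_z,\theta\rangle}{8}\,.
\end{align*}
The first term lies in $[0,1]$, vanishes at $\theta=0$, and equals $1_{z\notin S}$ at $\theta=\theta_S$.

On the sample $S$, the point $\theta_S$ makes the first term zero and uniquely minimizes the average of the second. Hence $\theta_n=\theta_S$. For every $Q$,
\begin{align*}
R(\theta_S;Q)-R(0;Q)\ge Q(z\notin S)-1/4\,.
\end{align*}
Since $P(z\notin S)\ge3/4$, both remaining claims follow.
\end{proof}

\subsection{Examples}\label{sec:DROexamples}

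Here we assume $0\le\LL_\theta\le\beta$, in addition to the hypotheses of Theorem \ref{thm:DROerm}. We use the following consequence of the triangle inequality in $L^2$:
\begin{align}\label{eq:sqrt}
\Big|\sqrt{E_P[\phi]}-\sqrt{E_Q[\phi]}\Big|\le\sqrt{\sup\phi}\;H(P,Q)\qquad\text{for bounded }\phi\ge0\,.
\end{align}

\begin{enumerate}
\item \emph{OT-DRO with any cost.} In this case $R(\theta;Q)=\inf_{\lambda>0}\{\lambda r+E_Q[\LL^c_{\theta,\lambda}]\}$ and $0\le\LL^c_{\theta,\lambda}\le\beta$. By \eqref{eq:sqrt}, $\sqrt{R(\theta;\cdot)}$ is $\sqrt\beta$-Lipschitz with respect to $H$, and so is $\sqrt V$. Theorem \ref{thm:DROerm} gives, with probability at least $1-\delta$,
\begin{align}
R(\hat\theta;P)-V(P)\le4h\sqrt{\beta V(P)}+4\beta h^2\,.
\end{align}
The constants do not involve $r$, and no Lipschitz constant or covering number appears. The rate improves to $(k+\log(1/\delta))/n$ when $V(P)$ is of that order.

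\item \emph{Classification with reweighting.} Suppose also that Assumption 4.1 of \cite{BS} holds, and take $p_0$ and $\tilde\nu$ as in their Theorem 4.3. The argument of their Section 4.1.3 applies to every $Q$ whose class probabilities are at least $p_0$. It writes $R(\theta;Q)$ as an infimum of $Q$-expectations over a family of functions that does not depend on $Q$. Each function has oscillation at most $\beta(f^*)'_+(-\tilde\nu)$.

If $h\le\min_yP(Y=y)-p_0$, we may therefore take $\Omega=\beta(f^*)'_+(-\tilde\nu)h$. For convex losses, this replaces the rate $\sqrt{\log(n)/n}$ of \cite{BS} by $n^{-1/2}$.

\item \emph{Regression with an OT-regularized $\alpha$-divergence.} Let $\alpha>1$, and let the cost and label space be arbitrary. Put $p=\alpha/(\alpha-1)$ and $b=(1+\alpha(\alpha-1)r)^{1/\alpha}>1$. For the divergence generated by $(w^\alpha-1)/(\alpha(\alpha-1))$, the substitution $\lambda=(\alpha-1)\mu$ turns \eqref{eq:dual} into
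\begin{align*}
R(\theta;Q)=\inf_{\mu>0,\,\rho\in\R}\Big\{\rho+\frac{b^\alpha\mu}{\alpha}+\frac{N_Q^p}{p\,\mu^{p-1}}\Big\}\,,\qquad
N_Q\coloneqq\big\|(\LL^c_{\theta,(\alpha-1)\mu}-\rho)_+\big\|_{L^p(Q)}\,.
\end{align*}
By Young's inequality, the objective is at least $\rho+bN_Q$, which is at least $(b-1)|\rho|$ for $\rho<0$. The choice $\rho=\beta$, $\mu\downarrow0$ gives the value $\beta$. We may thus restrict to $\rho\ge-\beta/(b-1)$. The function inside the norm is then at most $\beta b/(b-1)$, and \eqref{eq:sqrt}, applied to its $p$th power, gives
\begin{align*}
|N_P-N_Q|\le\Delta\coloneqq\frac{2\beta b}{b-1}\,H(P,Q)^{\min\{1,2/p\}}\,.
\end{align*}

Increasing $\mu$ cannot increase $N_Q$, and $(N,\mu)\mapsto N^p/\mu^{p-1}$ is subadditive. Replacing $\mu$ by $\mu+\mu'$ therefore gives
\begin{align*}
R(\theta;Q)\le R(\theta;P)+\inf_{\mu'>0}\Big\{\frac{b^\alpha\mu'}{\alpha}+\frac{\Delta^p}{p\,(\mu')^{p-1}}\Big\}=R(\theta;P)+b\Delta\,,
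\end{align*}
and the same holds with $P$ and $Q$ exchanged. So each of $|V(P_n)-V(P)|$ and $R(\hat\theta;P)-V(P)$ is, with probability at least $1-\delta$, at most
\begin{align}
\frac{4\beta b^2}{b-1}\left(\frac{16(k+3)+2\log(4/\delta)}{n}\right)^{\min\{1/2,\;1-1/\alpha\}}.
\end{align}
The power of $n$ agrees with the minimax lower bounds of \cite{DN}, which concern the special case without transport.
\end{enumerate}

\section{Conclusions}

For a convex stochastic program with exponentially weighted samples, sampling has the same effect as perturbing the data distribution by a squared Hellinger distance of order $\text{dimension}/n$. The unweighted empirical value inherits a concentration inequality with the rate function of the two-point lower bound. Since the DRO dual is jointly convex, these statements hold for OT and OT-regularized $f$-divergence neighborhoods without any analysis of the dual multipliers and without restrictions on the labels.

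There are three limitations. The results on minimizers need convexity in $\theta$ and exact optimization. The comparison with the two-point bound loses a factor $2$ in accuracy and, at fixed confidence, a factor of order $k+1$ in sample size. Finally, the alternatives $Q$ range over all distributions on $\Z$, so an estimator that exploits a smaller model may do better. In particular, for losses unbounded above, $I(\epsilon)$ can vanish, and then only the lower-tail bound in \eqref{eq:onesided} may be informative about the value.

\end{document}
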